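\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\NTK}{\hat{\mathbf{\Theta}}}

\title{A Gaussian Process View on Learning the Initialization:\\ Wide Neural Networks Meta-Learn Bayes-Optimal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network that is shifted at initialization and regularized towards its initial weights computes the posterior mean of a Gaussian Process (GP). The user can choose the prior mean and the noise level. The kernel, however, is the Neural Tangent Kernel (NTK) of a random network, which has no reason to be the covariance of the data. We show that gradient-based meta-learning removes this misspecification. Given regression tasks from a GP with unknown kernel and noise, we train the initial weights by noisy stochastic gradient descent on held-out squared error. We prove three results. (i) This nonconvex procedure converges globally: for every continuous kernel, training a suitable network from the learned initialization attains the Bayes risk up to any $\varepsilon>0$. (ii) For stationary kernels such as RBF and Mat\'ern in fixed dimension, one hidden layer suffices, and the width, the number of tasks and the number of steps are polynomial in $1/\varepsilon$. (iii) If inputs are sometimes measured twice, the rescaled NTK converges to the true covariance, so the posterior covariance is recovered too. The results hold for the nonlinear network at finite width.
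\end{abstract}

\section{Introduction}

Training a wide neural network amounts to kernel regression with its NTK \citep{jacot,lee}. \citet{calvo} turned this fact into a method for GP inference. They proved that the penalty towards the initial weights of \citet{hu} acts as observation noise, and that shifting the output installs any prior mean. A GP model has a third ingredient, the kernel, and their method takes it from the random initialization. They leave open how to reach kernels such as RBF or Mat\'ern and how to obtain the posterior covariance. In practice the right kernel is also unknown.

The NTK depends on the initial weights, so one can try to learn those weights from related tasks. This is model-agnostic meta-learning (MAML) \citep{finn17}, and with the penalty above it is implicit MAML \citep{rajeswaran}. MAML is often interpreted as learning a Bayesian prior \citep{grant}. Existing theory does not say whether it finds the right one. Global guarantees concern linear models and linear networks \citep{denevi,collins,yuksel}, or a lazy regime in which the NTK stays fixed during meta-training \citep{hwang}. To our knowledge, convergence to the Bayes-optimal learner has not been proved for a nonlinear network.

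We prove it for the shifted network, with Gaussian noise added to the meta-updates. The shift has a specific role. Without it, the meta-gradient is dominated by the effect of the initial weights on the initial function. The shift cancels this term and exposes their effect on the kernel, which is smaller by the square root of the width. The meta-learning rate can then grow with the width. The kernel moves by a constant amount during meta-training, while each single task remains in the NTK regime.

We make the following contributions:
\begin{itemize}
\item We show that the held-out risk of GP regression, although nonconvex in the kernel, has no suboptimal stationary point (Theorem~\ref{thm:star}).
\item We prove global convergence of meta-training, with all weights trained in both loops, and deduce Bayes optimality for every continuous kernel (Theorem~\ref{thm:global}, Corollary~\ref{cor:universal}).
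\item We show that the learned NTK identifies the true covariance (Theorem~\ref{thm:kernel}).
\item We obtain polynomial complexity for stationary kernels, by an argument that needs no log-Sobolev inequality (Theorem~\ref{thm:poly}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Networks and their initialization.} Let $\mathcal X\subset\R^d$ be compact. We consider networks in NTK parametrization with $n$ parallel blocks,
\[
f(x,\theta)=\frac1{\sqrt n}\sum_{j=1}^nF(x,\vartheta_j),\qquad \theta=(\vartheta_1,\dots,\vartheta_n),\quad\vartheta_j\in\R^q .
\]
The choice $F=a\,\phi(w\cdot x+c)$ gives the usual network with one hidden layer of width $n$. If $F$ is a multilayer perceptron (MLP), then $f$ is a deep network with block-diagonal interior weight matrices.

We write the initial weights $\theta_0=\theta_0(z)$ as $\vartheta_{0,j}=\sigma\odot\chi(z_j)$, where $z_j\in\R^q$ and $\sigma$ is a vector of positive scales. The map $\chi$ clips each coordinate smoothly at a level $A\ge2$. Precisely, $\chi(b)=A\chi_1(b/A)$ for a fixed smooth odd function $\chi_1$ with $0\le\chi_1'\le1$, which is the identity on $[-1,1]$ and constant on $[2,\infty)$. We write $\gamma$ for the standard Gaussian law in any dimension. Drawing $z\sim\gamma$ gives the usual random initialization, clipped beyond $A$ standard deviations.

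We assume that $F(x,\cdot)$ is $C^4$. Its derivatives of orders one to four have operator norm at most $L\ge1$, for all $x$ and all $\vartheta$ within distance one of a possible initial value.

\paragraph{Neural Tangent Kernel.} Fix a regularization strength $\beta>0$. Predictions depend only on the ratio of the empirical NTK $\NTK$ at $\theta_0(z)$ to $\beta$:
\[
K_z:=\frac{\NTK}{\beta}=\frac1n\sum_{j=1}^nk_{z_j},\qquad
k_\zeta(x,x'):=\frac1\beta\,\nabla_\vartheta F\big(x,\sigma\odot\chi(\zeta)\big)\cdot\nabla_\vartheta F\big(x',\sigma\odot\chi(\zeta)\big).
\]
Kernels are bounded and positive semidefinite, and $\|\cdot\|_\infty$ is the supremum norm. Put $\kappa:=\sup_\zeta\|k_\zeta\|_\infty\le L^2/\beta$. For a probability measure $\nu$ on $\R^q$, put $K_\nu:=\int k_\zeta\,\nu(d\zeta)$.

\paragraph{Tasks.} A task has training inputs $\x=(x_1,\dots,x_N)$ and a held-out input $x_0$, with an arbitrary joint law. Its labels $\y=(y_1,\dots,y_N)$ and $y_0$ are the values of an independent sample of $\mathcal{GP}(m,k_*)$, plus independent $\mathcal N(0,\beta_*)$ noise. The mean $m$ is given, as in \citet{calvo}. The kernel $k_*$ and the noise $\beta_*>0$ are unknown. We choose units so that $k_*(x,x)+\beta_*\le1$, and set $K_*:=k_*/\beta_*$. The Bayes risk $R_*$ is the smallest mean squared error of any predictor of $y_0$ from $(\x,\y,x_0)$.

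\paragraph{Training on one task.} We use the shifted network $\tilde f(x,\theta)=f(x,\theta)-f(x,\theta_0)+m(x)$ and run gradient flow from $\theta_0$ on
\begin{equation}\label{eq:inner}
\mathcal L^\beta(\theta)=\frac12\sum_{i=1}^N\big(\tilde f(x_i,\theta)-y_i\big)^2+\frac\beta2\|\theta-\theta_0\|^2 .
\end{equation}
Call the limit $\theta_\infty$. On the rare tasks with $\|\y-m(\x)\|>n^{1/4}$ we skip training and set $\theta_\infty=\theta_0$. The held-out loss and the risk of the initialization are
\[
\ell(z):=\big(\tilde f(x_0,\theta_\infty)-y_0\big)^2,\qquad \mathcal R(z):=\E_{\rm task}\,\ell(z).
\]

Throughout, $P$ denotes a universal polynomial in $N,q,L,A,\|\sigma\|_\infty,\beta,1/\beta$ and $1/T$, where $T$ is the temperature introduced below. It may change between occurrences and never depends on $n$.

\section{Motivation}

For a wide network, training with \eqref{eq:inner} gives approximately the prediction
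\begin{equation}\label{eq:gp}
m(x_0)+\lambda_K^\top(\y-m(\x)),\qquad \lambda_K:=(K_{\x,\x}+I)^{-1}K_{\x,x_0},
\end{equation}
with $K=K_z$ \citep{calvo}. Let $R(K)$ be the mean squared error of \eqref{eq:gp}, and let $\mathcal E(K):=R(K)-R_*$. The choice $K=K_*$ gives the true posterior mean, so $\mathcal E(K_*)=0$. A random initialization instead gives $K_z\approx K_\gamma$, whatever the data are. Neither more width nor a better prior mean removes the error $\mathcal E(K_\gamma)$.

\begin{tcolorbox}
\textbf{Main Research Question.} If the initialization is trained by gradient steps on held-out error, does ordinary training from it become Bayes optimal, and does its NTK become the covariance of the tasks?
\end{tcolorbox}

Section~\ref{sec:learn} answers both parts for continuous kernels. Section~\ref{sec:poly} shows that the cost is polynomial for RBF, Mat\'ern and other stationary kernels.

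\section{Learning the Kernel through the Initialization}\label{sec:learn}

Choose a temperature $T\in(0,1]$, a step size $\eta\in(0,1]$, a batch size $B$ and a horizon $\tau\ge1$ that is a multiple of $\eta$. Start from $z^0\sim\gamma$ and iterate
\begin{equation}\label{eq:outer}
z^{k+1}=z^k-\eta\Big(z^k+\frac nT\,\hat g_k\Big)+\sqrt{2\eta}\,\xi_k .
\end{equation}
Here $\hat g_k$ is the average of $\nabla\ell(z^k)$ over $B$ fresh tasks, and the $\xi_k\sim\gamma$ are independent. This is implicit MAML with weight decay and Langevin noise. The output is $\hat z:=z^k$, with $k$ uniform in $\{0,\dots,\tau/\eta-1\}$.

Since \eqref{eq:outer} multiplies the gradient by $n$, closeness of $\mathcal R(z)$ to $R(K_z)$ is not enough. We need the GP description to survive differentiation in the initial weights.

\begin{lemma}\label{lem:lin}
For $n\ge P$ and every $z$, the limit $\theta_\infty$ exists, $\ell$ is differentiable, and
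\[
|\mathcal R(z)-R(K_z)|\le\frac P{\sqrt n},\qquad
\big\|\E\nabla\ell(z)-\nabla_zR(K_z)\big\|\le\frac Pn,\qquad
\E\|\nabla\ell(z)\|^2\le\frac Pn .
\]
\end{lemma}
The proof is in Appendix~\ref{app:lin}.

\subsection{The Held-Out Risk Has No Suboptimal Stationary Kernel}

Global results for noisy gradient descent in wide networks usually rest on convexity of the objective in the law of the neurons. The map $K\mapsto R(K)$ is not convex. For example, with $N=1$ and constant kernels it is a bounded nonconstant function on $[0,\infty)$. The following inequality replaces convexity. We write $R'(K)[K']$ for the derivative of $R$ at $K$ in the direction $K'$.

\begin{theorem}\label{thm:star}
For every kernel $K$,
\[
R'(K)[K-K_*]\ \ge\ \frac{2\,\mathcal E(K)}{1+N\|K\|_\infty}.
\]
\end{theorem}
Thus a small step towards the true kernel always removes a definite fraction of the excess risk. The proof is an exact matrix identity, given in Appendix~\ref{app:risk}.

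\subsection{Global Convergence to the Bayes Risk}

\begin{theorem}\label{thm:global}
Let $G:=2(N+1)^2(1+\kappa)$, and suppose $\min\{n,B,1/\eta\}\ge P\tau^2$. Then, for every probability measure $\nu$ on $\R^q$,
\[
\E\,\mathcal R(\hat z)-R_*\ \le\ (1+N\kappa)\left(G\,\|K_\nu-K_*\|_\infty+T\,\KL(\nu\|\gamma)+\frac{G\,e^{2G\kappa/T}}{\tau}\right)+\frac1\tau .
\]
The same bound holds for $\E\,\mathcal E(K_{\hat z})$.
\end{theorem}

The first term measures how well the architecture can represent $K_*$. If $\KL(\nu\|\gamma)<\infty$, the others are made small by choosing $T$ and then $\tau$. The number of steps and the number of tasks do not depend on $n$.

We prove the theorem in Appendix~\ref{app:global}. Dissipation of free energy shows that a typical block is close to equilibrium given all the other blocks. At equilibrium, redrawing a block from $\nu$ cannot reduce the risk by much. Theorem~\ref{thm:star} says that it would do so if the excess risk were large.

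The representation term can be made small for every continuous kernel.

\begin{corollary}\label{cor:universal}
Let $\phi$ be bounded and $C^4$, with $\phi(0)=0\neq\phi'(0)$, for example $\tanh$. Let $F=a\,\phi(h(x,w))$, where $h$ is an MLP with activation $\phi$, biases, and any fixed positive number of hidden layers with $r$ units each. Give $w$ scale one, and give $a$ a scale small enough that $\|\nabla_wF\|\le1$ at all possible initial values.

Let $k_*$ be continuous and $\varepsilon>0$. Choose, in this order, $\beta$ small enough, $r$ and $A$ large enough, $T$ small enough and $\tau$ large enough. Then $\E\,\mathcal R(\hat z)\le R_*+\varepsilon$ and $\E\,\mathcal E(K_{\hat z})\le\varepsilon$ whenever $\min\{n,B,1/\eta\}\ge P\tau^2$.
\end{corollary}
See Appendix~\ref{app:universal} for the proof. The regularization $\beta$ need not equal the noise $\beta_*$, because meta-training adjusts the size of the NTK to compensate.

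\subsection{The Learned NTK and the Posterior Covariance}

The held-out loss involves only point predictions. They determine the whole kernel if some inputs are measured twice, which separates noise from rapid variation of the signal.

\begin{theorem}\label{thm:kernel}
Let $N\ge2$ and let $x_1,\dots,x_N$ be i.i.d. Suppose that, independently and with probability $p_{\rm rep}>0$, $x_0$ is a copy of a uniformly chosen training input. If $\x'$ consists of any number $N'$ of i.i.d.\ inputs from the same law, then every kernel $K$ satisfies
\[
\E\min\big\{1,\ \|(K-K_*)_{\x',\x'}\|_F^2\big\}\ \le\ \frac{4N^5N'^2}{p_{\rm rep}\,\beta_*^5}\;\mathcal E(K).
\]
\end{theorem}
The proof is in Appendix~\ref{app:risk}. As the excess risk tends to zero, the Gram matrices of $(\beta_*/\beta)\NTK$ therefore converge in probability to those of $k_*$. GP posterior means and covariances are continuous functions of the Gram matrix. Hence the GP with kernel $(\beta_*/\beta)\NTK$ and noise $\beta_*$ recovers both, on data sets of any fixed size, including sizes never seen in meta-training. Its mean is \eqref{eq:gp}. The scalar $\beta_*$ is half the mean squared difference between repeated measurements.

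The theorem also gives a lower bound: a meta-learner that leaves a misspecified NTK unchanged keeps a positive excess risk.

\section{Polynomial Complexity for RBF and Mat\'ern Kernels}\label{sec:poly}

Theorem~\ref{thm:global} needs a horizon exponential in $1/T$, because a block can be trapped in a local minimum. For stationary kernels we avoid this cost. Let $\mathcal X$ be the unit ball of $\R^d$, and suppose that, for some $s\in(0,1]$,
\begin{equation}\label{eq:spectral}
k_*(x,x')=\int\cos\big(\omega\cdot(x-x')\big)\,\Lambda(d\omega),\qquad\int\|\omega\|^s\,\Lambda(d\omega)\le C_* ,
\end{equation}
where $\Lambda$ is an unknown nonnegative measure. This covers RBF kernels, Mat\'ern kernels of every order, periodic kernels with such a moment, and their finite sums and products. We use one hidden layer of sine units, with
\begin{equation}\label{eq:sine}
F=a\sin\big(A^{-2}w\cdot x+c\big),\qquad\sigma_a=A^2,\quad\sigma_w=\sigma_c=A^{2+4/s},\quad\beta=A^4,\quad T=1/A .
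\end{equation}

\begin{theorem}\label{thm:poly}
There are integers $C_0,C_1$, depending only on $d$ and $s$, with the following property. Let $\varepsilon,\delta\in(0,1)$ and let $A$ be an integer with
\[
A\ge C_0\left(\frac{(N+1)(1+C_*)}{\beta_*\,\varepsilon\,\delta}\right)^4 .
\]
Run \eqref{eq:outer} on the network \eqref{eq:sine} with $\tau=A^{C_1}$, $B=1/\eta=A^{C_0}$ and any width $n\ge A^{C_0}$. For every kernel satisfying \eqref{eq:spectral}, with probability at least $1-\delta$,
\[
\mathcal R(\hat z)\le R_*+\varepsilon\qquad\text{and}\qquad\mathcal E(K_{\hat z})\le\varepsilon .
\]
\end{theorem}

For fixed $d$ and $s$, the required width, number of steps and number of tasks are polynomial in $N,C_*,1/\beta_*,1/\varepsilon$ and $1/\delta$. We have not optimized the exponents.

The proof is in Appendix~\ref{app:poly}. With the scales \eqref{eq:sine}, a neuron contributes to the NTK essentially in proportion to the square of its output weight. Neurons with output weight near zero feel almost no force on their frequency, so they explore freely. If a useful range of frequencies were missing from the kernel, these neurons would reach it and grow. That would dissipate free energy at an inverse-polynomial rate, which cannot go on for long. The argument never requires a trapped neuron to escape.

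\section{Related Work}

\paragraph{Wide Networks and Gaussian Processes.} Our inner loop is that of \citet{calvo}, and we reuse their argument for its convergence. Posterior covariances for a fixed NTK are studied by \citet{he} and \citet{zanger}, and classification by \citet{plenk}. \citet{simon} design an activation whose NTK is a known dot-product kernel. The sinusoidal representation of stationary kernels that we use is that of \citet{rahimi}. In our setting the kernel is unknown and gradient steps must find it.

\paragraph{Meta-Learning.} \citet{finn18} show that suitable initializations can represent general learning algorithms, without showing that training finds them. \citet{rajeswaran} and \citet{fallah} prove convergence to stationary points. \citet{lwang} bound the suboptimality of such points by the approximation error of a linearized network, and \citet{hwang} prove convergence in the lazy regime. \citet{collins} and \citet{yuksel} prove that linear networks learn a shared subspace. Methods for learning kernels across tasks include those of \citet{patacchiola}, \citet{rothfuss} and \citet{zhou}, while \citet{lin} estimate a GP prior directly from sample statistics. Our contribution is the proof that training the initialization reaches the Bayes risk.

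\paragraph{Global Convergence of Noisy Gradient Descent.} Mean-field Langevin dynamics converges for convex objectives \citep{nitanda,chizat}. \citet{takakura} and \citet{gwang} apply it to kernel learning with a regularized training loss, which is convex in the kernel. \citet{kim} find a benign nonconvex landscape for in-context learning with linear attention and study the avoidance of saddle points. Theorem~\ref{thm:star} is a weak quasi-convexity inequality in the sense of \citet{hardt}. We borrow the Fisher information bound of \citet{bala} and the use of one-particle conditional laws from \citet{chen}. Quadratic dependence on an amplitude is also central to conic particle descent \citep{conic}.

\section{Conclusion and Future Work}

We have shown that the kernel of an NTK-GP can be learned through the initialization. After meta-training, a single regularized training run gives nearly Bayes-optimal predictions, at polynomial cost for stationary kernels in fixed dimension.

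The proofs use noise in the outer loop, clipped initial weights and parallel blocks, and the universal and polynomial results use specific initialization scales. They do not cover fully connected interior layers or noiseless meta-training. For general kernels our bound on the horizon is exponential in $1/T$. Removing these restrictions, and measuring the practical cost in experiments, are natural next steps.

{\small
\begin{thebibliography}{99}
\bibitem[Bakry et al.(2014)]{bakry} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Balasubramanian et al.(2022)]{bala} K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
\bibitem[Calvo-Ordo\~nez et al.(2026)]{calvo} S. Calvo-Ordo\~nez, J. Plenk, R. Bergna, \'A. Cartea, J. M. Hern\'andez-Lobato, K. Palla, K. Ciosek. A Gaussian process view on observation noise and initialization in wide neural networks. AISTATS, 2026. arXiv:2502.01556.
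\bibitem[Chen et al.(2022)]{chen} F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.
\bibitem[Chizat(2022a)]{chizat} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.
\bibitem[Chizat(2022b)]{conic} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Mathematical Programming, 2022.
\bibitem[Collins et al.(2022)]{collins} L. Collins, A. Mokhtari, S. Oh, S. Shakkottai. MAML and ANIL provably learn representations. ICML, 2022.
\bibitem[Denevi et al.(2019)]{denevi} G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.
\bibitem[Fallah et al.(2020)]{fallah} A. Fallah, A. Mokhtari, A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. AISTATS, 2020.
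\bibitem[Finn et al.(2017)]{finn17} C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
\bibitem[Finn and Levine(2018)]{finn18} C. Finn, S. Levine. Meta-learning and universality. ICLR, 2018.
\bibitem[Grant et al.(2018)]{grant} E. Grant, C. Finn, S. Levine, T. Darrell, T. Griffiths. Recasting gradient-based meta-learning as hierarchical Bayes. ICLR, 2018.
\bibitem[Hardt et al.(2018)]{hardt} M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.
\bibitem[He et al.(2020)]{he} B. He, B. Lakshminarayanan, Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.
\bibitem[Hu et al.(2020)]{hu} W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
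\bibitem[Kim and Suzuki(2024)]{kim} J. Kim, T. Suzuki. Transformers learn nonlinear features in context: nonconvex mean-field dynamics on the attention landscape. ICML, 2024.
\bibitem[Lee et al.(2019)]{lee} J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
\bibitem[Leshno et al.(1993)]{leshno} M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
\bibitem[Lin et al.(2026)]{lin} J. A. Lin, S. Ament, L. Tiao, D. Eriksson, M. Balandat, E. Bakshy. Empirical Gaussian processes. arXiv:2602.12082, 2026.
\bibitem[Nitanda et al.(2022)]{nitanda} A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
\bibitem[Patacchiola et al.(2020)]{patacchiola} M. Patacchiola et al. Bayesian meta-learning for the few-shot setting via deep kernels. NeurIPS, 2020.
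\bibitem[Pisier(1986)]{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
\bibitem[Plenk et al.(2026)]{plenk} J. Plenk et al. The neural tangent kernel for classification. arXiv:2605.17606, 2026.
\bibitem[Rahimi and Recht(2007)]{rahimi} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
\bibitem[Rajeswaran et al.(2019)]{rajeswaran} A. Rajeswaran, C. Finn, S. Kakade, S. Levine. Meta-learning with implicit gradients. NeurIPS, 2019.
\bibitem[Rothfuss et al.(2021)]{rothfuss} J. Rothfuss, V. Fortuin, M. Josifoski, A. Krause. PACOH: Bayes-optimal meta-learning with PAC-guarantees. ICML, 2021.
\bibitem[Simon et al.(2022)]{simon} J. Simon, S. Anand, M. DeWeese. Reverse engineering the neural tangent kernel. ICML, 2022.
\bibitem[Takakura and Suzuki(2024)]{takakura} S. Takakura, T. Suzuki. Mean-field analysis on two-layer neural networks from a kernel perspective. ICML, 2024.
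\bibitem[Vempala and Wibisono(2019)]{vempala} S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
\bibitem[Wang et al.(2020)]{lwang} L. Wang, Q. Cai, Z. Yang, Z. Wang. On the global optimality of model-agnostic meta-learning. ICML, 2020.
\bibitem[Wang et al.(2022)]{hwang} H. Wang, Y. Wang, R. Sun, B. Li. Global convergence of MAML and theory-inspired neural architecture search for few-shot learning. CVPR, 2022.
\bibitem[Wang et al.(2024)]{gwang} G. Wang, A. Mousavi-Hosseini, L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. NeurIPS, 2024.
\bibitem[Y\"uksel et al.(2024)]{yuksel} O. K. Y\"uksel, E. Boursier, N. Flammarion. First-order ANIL provably learns representations despite overparametrisation. ICLR, 2024.
\bibitem[Zanger et al.(2026)]{zanger} M. Zanger et al. On the equivalence of random network distillation, deep ensembles, and Bayesian inference. arXiv:2602.19964, 2026.
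\bibitem[Zhou et al.(2021)]{zhou} Y. Zhou, Z. Wang, J. Xian, C. Chen, J. Xu. Meta-learning with neural tangent kernels. ICLR, 2021.
\end{thebibliography}}

\appendix

\section{The Risk as a Function of the Kernel}\label{app:risk}

In all appendices we subtract $m$ from the labels, so that $m=0$. Put $\bar\y=(y_0,\y)$. Then $\E\|\bar\y\|^2\le N+1$ and $\E\|\bar\y\|^4\le3(N+1)^2$. Write
\[
S=K_{\x,\x}+I,\qquad S_*=(K_*)_{\x,\x}+I,\qquad\lambda=\lambda_K,\qquad\lambda_*=\lambda_{K_*}.
\]

\paragraph{Basic bounds.} Positive semidefiniteness gives $K_{\x,x_0}K_{x_0,\x}\preceq K(x_0,x_0)K_{\x,\x}$. Since $S^{-1}K_{\x,\x}S^{-1}\preceq I$, we get $\|\lambda\|^2\le\|K\|_\infty$. The derivative of $\lambda$ in the direction $K'$ is
\begin{equation}\label{eq:dlambda}
\lambda'[K']=S^{-1}\big(K'_{\x,x_0}-K'_{\x,\x}\lambda\big).
\end{equation}
Its norm is at most $(N+1)\|K'\|_\infty(1+\|\lambda\|^2)^{1/2}$. From $R(K)=\E(\lambda^\top\y-y_0)^2$ and Cauchy--Schwarz,
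\begin{equation}\label{eq:Rbounds}
R(K)\le(N+1)(1+\|K\|_\infty),\qquad|R'(K)[K']|\le2(N+1)^2(1+\|K\|_\infty)\|K'\|_\infty .
\end{equation}
Differentiating \eqref{eq:dlambda} again and using $\|S^{-1}\|\le1$ shows that, for kernels $K_1,K_2$ bounded by $\kappa$,
\begin{equation}\label{eq:Rlip}
|R'(K_1)[K']-R'(K_2)[K']|\le P\,\|K_1-K_2\|_\infty\|K'\|_\infty .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Given the inputs, $\y$ has covariance $\beta_*S_*$, and the conditional mean of $y_0$ given $\y$ is $\lambda_*^\top\y$. Hence
\begin{equation}\label{eq:excess}
\mathcal E(K)=\beta_*\,\E\,(\lambda-\lambda_*)^\top S_*(\lambda-\lambda_*).
\end{equation}
For $K'=K-K_*$ we have $K'_{\x,x_0}=S\lambda-S_*\lambda_*$ and $K'_{\x,\x}=S-S_*$. So \eqref{eq:dlambda} becomes $\lambda'[K']=S^{-1}S_*(\lambda-\lambda_*)$, and
\[
R'(K)[K-K_*]=2\beta_*\,\E\,(\lambda-\lambda_*)^\top S_*S^{-1}S_*(\lambda-\lambda_*).
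\]
The claim follows from $S\preceq(1+N\|K\|_\infty)I$ and $S_*^2\succeq S_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
If $x_0=x_i$, then $\lambda$ is the $i$-th column of $I-S^{-1}$, and likewise for $\lambda_*$. Put $\Delta=\|S^{-1}-S_*^{-1}\|_F$. By \eqref{eq:excess} and $S_*\succeq I$, we have $\mathcal E(K)\ge(p_{\rm rep}\beta_*/N)\,\E\Delta^2$.

If $\Delta\le1/(2\|S_*\|)$, then $\|S\|\le2\|S_*\|$. The identity $S-S_*=S(S_*^{-1}-S^{-1})S_*$ then gives $\|S-S_*\|_F\le2\|S_*\|^2\Delta$. Otherwise $2\|S_*\|^2\Delta\ge1$. As $\|S_*\|\le\operatorname{tr}S_*\le N/\beta_*$, we obtain
\[
\E\min\{1,\|S-S_*\|_F^2\}\le4(N/\beta_*)^4\,\E\Delta^2\le\frac{4N^5}{p_{\rm rep}\beta_*^5}\,\mathcal E(K).
\]
Each entry of $(K-K_*)_{\x',\x'}$ has the law of an entry of $S-S_*$. Summing over the $N'^2$ entries finishes the proof.
\end{proof}

\section{Linearization of the Meta-Gradient}\label{app:lin}

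\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Put $\epsilon=n^{-1/2}$. First consider a task with $\|\y\|\le n^{1/4}$. Since $\epsilon\|\y\|\le n^{-1/4}$, the condition $n\ge P$ makes $\epsilon\|\y\|$ smaller than each of the inverse polynomials needed below.

\textbf{First step: convergence.} The loss decreases along the flow, so the residual $\mathbf r=\y-\tilde f(\x,\theta)$ satisfies $\|\mathbf r\|\le\|\y\|$. Each block obeys
\[
\dot\vartheta_j=-\beta(\vartheta_j-\vartheta_{0,j})+\epsilon\sum_{i=1}^Nr_i\nabla F(x_i,\vartheta_j).
\]
While all blocks are within distance one of their initial values, this gives $\|\vartheta_j-\vartheta_{0,j}\|\le\epsilon\sqrt NL\|\y\|/\beta\le1/2$. So they never leave that region. The Hessian of $f$ is block diagonal with norm at most $\epsilon L$. Along the flow we therefore have $\nabla^2\mathcal L^\beta\succeq(\beta-\epsilon\sqrt NL\|\y\|)I\succeq\beta I/2$. Hence $\|\nabla\mathcal L^\beta\|$ decays exponentially and $\theta_\infty$ exists. With $\alpha:=\mathbf r_\infty/\beta$, we have $\|\alpha\|\le\|\y\|/\beta$ and
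\begin{equation}\label{eq:stationary}
\vartheta_{\infty,j}=\vartheta_{0,j}+\epsilon\sum_{i=1}^N\alpha_i\nabla F(x_i,\vartheta_{\infty,j}).
\end{equation}

\textbf{Second step: reduction to $N$ variables.} For $v\in\R^N$ with $\|v\|\le1/(2\sqrt NL)$, the map $\vartheta'\mapsto\vartheta+\sum_iv_i\nabla F(x_i,\vartheta')$ is a $1/2$-contraction of the unit ball around an initial value $\vartheta$. Let $\vartheta^+(v,\vartheta)$ be its fixed point, and define
\[
Q_i(v,\vartheta)=F(x_i,\vartheta^+(v,\vartheta))-F(x_i,\vartheta),\qquad i=0,\dots,N .
\]
By the implicit function theorem, $Q$ is $C^3$ with derivatives bounded by $P$. Moreover, $Q(0,\vartheta)=0$ and $\partial_{v_l}Q_i(0,\vartheta)=\nabla F(x_i,\vartheta)\cdot\nabla F(x_l,\vartheta)$.

By \eqref{eq:stationary}, the trained outputs at $x_0,\dots,x_N$ are
\[
\Phi(\alpha,z):=\epsilon\sum_{j=1}^nQ(\epsilon\alpha,\vartheta_{0,j})=\NTK_{(x_0,\x),\x}\,\alpha+e(\alpha,z).
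\]
Taylor expansion in $v$ of $Q$, $\partial_vQ$ and $\partial_\vartheta Q$ gives
\[
\|e\|\le P\epsilon\|\alpha\|^2,\qquad\|\partial_\alpha e\|\le P\epsilon\|\alpha\|,\qquad\|\partial_{z_j}e\|\le P\epsilon\|\alpha\|^2/n .
\]
Split $\Phi=(\Phi_0,\Phi_\x)$. Then $\alpha$ solves $\beta\alpha+\Phi_\x(\alpha,z)=\y$. On the ball $\|\alpha\|\le2n^{1/4}/\beta$ we have $\|\partial_\alpha e\|\le\beta/2$. The left side of the equation is therefore injective there, and its inverse Jacobian has norm at most $2/\beta$. It follows that $\alpha$ is a $C^1$ function of $z$.

\textbf{Third step: comparison.} The prediction is $\hat y=\Phi_0(\alpha,z)$, and implicit differentiation gives
\begin{equation}\label{eq:implicit}
\partial_{z_j}\hat y=\partial_{z_j}\Phi_0-\partial_\alpha\Phi_0\,(\beta I+\partial_\alpha\Phi_\x)^{-1}\,\partial_{z_j}\Phi_\x .
\end{equation}
The GP prediction $\hat y^{\rm lin}=\lambda_{K_z}^\top\y$ satisfies the same equations with $e=0$ and $\alpha^{\rm lin}=(\NTK_{\x,\x}+\beta I)^{-1}\y$. We have $\|\alpha-\alpha^{\rm lin}\|\le P\epsilon\|\y\|^2$ and $\|\partial_{z_j}\NTK\|_\infty\le P/n$. Thus $\partial_{z_j}\Phi$ has norm at most $P\|\y\|/n$ and is within $P\epsilon\|\y\|^2/n$ of its linear counterpart. The row vector $\partial_\alpha\Phi_0(\beta I+\partial_\alpha\Phi_\x)^{-1}$ is within $P\epsilon\|\y\|$ of $\lambda_{K_z}^\top$. By \eqref{eq:implicit},
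\[
|\hat y-\hat y^{\rm lin}|+n\|\partial_{z_j}(\hat y-\hat y^{\rm lin})\|\le P\epsilon\|\y\|^2,\qquad|\hat y^{\rm lin}|+n\|\partial_{z_j}\hat y^{\rm lin}\|\le P\|\y\|.
\]
With $\ell^{\rm lin}=(\hat y^{\rm lin}-y_0)^2$, we conclude that
\[
|\ell-\ell^{\rm lin}|+n\|\partial_{z_j}(\ell-\ell^{\rm lin})\|\le P\epsilon\|\bar\y\|^3,\qquad n\|\partial_{z_j}\ell\|\le P\|\bar\y\|^2 .
\]
On a skipped task, $\ell=y_0^2$ and $\nabla\ell=0$. The left side of the first inequality is then at most $P\|\bar\y\|^2\le P\epsilon\|\bar\y\|^4$. Taking expectations and summing squares over $j$ gives the three bounds.
\end{proof}

\section{Proof of Global Convergence}\label{app:global}

\subsection{A Typical Block Is Close to Equilibrium}

We use the following inequality of \citet{bala}, which builds on \citet{vempala}. Let $\pi\propto e^{-V}$ with $\nabla V$ Lipschitz. Let $Z_t=Z_0-tY+\sqrt2\,\mathsf B_t$, where $(Z_0,Y)$ is square integrable and independent of the Brownian motion $\mathsf B$. The law $\mu_t$ of $Z_t$ satisfies
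\begin{equation}\label{eq:dissipation}
\frac d{dt}\KL(\mu_t\|\pi)\le-\frac34\,\E_{\mu_t}\Big\|\nabla\log\frac{\mu_t}\pi\Big\|^2+\E\|\nabla V(Z_t)-Y\|^2 .
\end{equation}

Interpolate each step of \eqref{eq:outer} in this way, with $Y_k=z^k+(n/T)\hat g_k$. This gives a process $(Z_t)_{t\le\tau}$ with $Z_{k\eta}=z^k$ and smooth positive densities. Draw $t\in[0,\tau)$ and $j\in\{1,\dots,n\}$ uniformly and independently, and realize the output as $\hat z=z^{\lfloor t/\eta\rfloor}$. Write $z=Z_t$, and define
\[
K^{-j}=\frac1n\sum_{i\neq j}k_{z_i},\qquad U_z(\zeta)=R'(K_z)[k_\zeta],\qquad U^j(\zeta)=R'(K^{-j})[k_\zeta].
\]
Let $\rho_j$ be the conditional law of $z_j$ given $t$ and the other blocks. Its distance from equilibrium is measured by
\[
\mathcal I_j:=\E_{\rho_j}\Big\|\nabla\log\frac{\rho_j}\gamma+\frac{\nabla U^j}T\Big\|^2 .
\]
The first two derivatives of $k_\zeta$ in $\zeta$ are bounded by $P$. By \eqref{eq:Rlip}, uniformly in $\zeta$,
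\begin{equation}\label{eq:loo}
|U_z-U^j|+\|\nabla U_z-\nabla U^j\|\le P/n .
\end{equation}

\begin{lemma}\label{lem:equilibrium}
Let $M:=1+\E R(K_{z^0})/T$, and suppose $\min\{n,B,1/\eta\}\ge P\tau^2$. Let $b_j$ be any fixed coordinate of $z_j$. Then
\[
\E\,\mathcal I_j\le\frac{4M}\tau,\qquad\E\,b_j^2\le6M,\qquad\E|R(K_z)-R(K_{\hat z})|\le P\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Take $V(z)=\|z\|^2/2+(n/T)R(K_z)$. The $j$-th block of $\nabla V$ is $z_j+\nabla U_z(z_j)/T$. We have $\|K_z-K_{z'}\|_\infty\le P\|z-z'\|/\sqrt n$. Together with \eqref{eq:Rbounds} and \eqref{eq:Rlip}, this gives
\[
\|\nabla U_z(z_j)-\nabla U_{z'}(z_j')\|\le P\|z_j-z_j'\|+P\|z-z'\|/\sqrt n .
\]
Hence $\nabla V$ is $P$-Lipschitz.

By Lemma~\ref{lem:lin}, $(n/T)\hat g_k$ has $L^2$ norm at most $P\sqrt n$. Unrolling \eqref{eq:outer} writes $z^k$ as a centered Gaussian vector with coordinate variances at most $2$, minus a combination of these terms with total weight at most one. So $\E\|z^k\|^2\le Pn$. On the $k$-th step, it follows that $\E\|Z_t-z^k\|^2\le Pn\eta$. This proves the third claim.

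Bounding the bias and variance of $\hat g_k$ by Lemma~\ref{lem:lin}, we also get
\[
\E\|\nabla V(Z_t)-Y_k\|^2\le Pn\Big(\eta+\frac1B+\frac1n\Big)\le\frac n\tau .
\]
Up to an additive constant, $\KL(\mu\|\pi)$ equals $\KL(\mu\|\gamma)+(n/T)\E_\mu R(K_z)$. Integrate \eqref{eq:dissipation}, using $\mu_0=\gamma$ and $R\ge0$. For every $t'\le\tau$,
\[
\KL(\mu_{t'}\|\gamma)+\frac34\int_0^{t'}\E_{\mu_t}\Big\|\nabla\log\frac{\mu_t}\pi\Big\|^2dt\le nM .
\]
The $j$-th block of $\nabla\log(\mu_t/\pi)$ is $\nabla\log(\rho_j/\gamma)(z_j)+\nabla U_z(z_j)/T$. With \eqref{eq:loo}, this yields
\[
\E\,\mathcal I_j\le\frac{8M}{3\tau}+\frac P{n^2}\le\frac{4M}\tau .
\]
Finally, apply the inequality $\E_\mu X\le\KL(\mu\|\gamma)+\log\E_\gamma e^X$ to $X=\sum_ib_i^2/4$. It gives $\E b_j^2\le4M+2\log2\le6M$.
\end{proof}

\subsection{From Equilibrium to Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
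By \eqref{eq:Rbounds}, $|U^j|\le G\kappa$. Let $\pi_j\propto e^{-U^j/T}\gamma$. The Gaussian measure satisfies the log-Sobolev inequality $\KL(\rho\|\gamma)\le\frac12\E_\rho\|\nabla\log(\rho/\gamma)\|^2$. By the Holley--Stroock principle, a bounded change of the potential multiplies the constant by at most the exponential of its oscillation \citep{bakry}. Hence $\KL(\rho_j\|\pi_j)\le\frac12e^{2G\kappa/T}\mathcal I_j$.

The quantity $\E_\rho U^j+T\,\KL(\rho\|\gamma)-T\,\KL(\rho\|\pi_j)$ does not depend on $\rho$. Comparing $\rho=\rho_j$ with $\rho=\nu$ gives
\[
\E_{\rho_j}U^j\le R'(K^{-j})[K_\nu]+T\,\KL(\nu\|\gamma)+\frac T2e^{2G\kappa/T}\mathcal I_j .
\]
Take expectations and use $R'(K_z)[K_z]=\frac1n\sum_iU_z(z_i)$. By \eqref{eq:loo}, \eqref{eq:Rlip}, \eqref{eq:Rbounds} and Lemma~\ref{lem:equilibrium},
\[
\E\,R'(K_z)[K_z-K_*]\le G\|K_\nu-K_*\|_\infty+T\,\KL(\nu\|\gamma)+\frac{2TM}\tau e^{2G\kappa/T}+\frac Pn .
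\]
By Theorem~\ref{thm:star}, the left side is at least $2\,\E\,\mathcal E(K_z)/(1+N\kappa)$. Also $TM\le1+(N+1)(1+\kappa)\le G$. Replacing $z$ by $\hat z$ costs $P\sqrt\eta$, and replacing $R(K_{\hat z})$ by $\mathcal R(\hat z)$ costs $P/\sqrt n$. Under the hypothesis, all terms containing $P$ add up to at most $1/\tau$.
\end{proof}

\section{Representation of Continuous Kernels}\label{app:universal}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
The choice of scales gives $\kappa\le(1+\|\phi\|_\infty^2)/\beta$, for all $r$ and $A$. Fix $c_0>0$ such that $\phi$ has a continuous right inverse $\phi^{-1}$ on $[-c_0,c_0]$.

Expand $k_*(x,x')=\sum_le_l(x)e_l(x')$ in an orthonormal basis of its reproducing kernel Hilbert space. The $e_l$ are continuous. By Dini's theorem on the diagonal and Cauchy--Schwarz, the series converges uniformly. Let $g=\sum_{l\le l_0}\xi_le_l$, with independent uniform signs $\xi_l$. Its covariance tends uniformly to $k_*$ as $l_0\to\infty$.

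Let $\bar g$ be $g$ clipped to $[-t_0,t_0]$, where $t_0=c_0\sqrt{\beta_*/\beta}$. Since $\sum_le_l(x)^2\le1$, Hoeffding's inequality gives $\Pr(|g(x)|>t)\le2e^{-t^2/2}$. Integrating the tail yields $\E(g(x)-\bar g(x))^2\le4e^{-t_0^2/2}$. Therefore
\[
|\E\,\bar g(x)\bar g(x')-\E\,g(x)g(x')|\le4e^{-t_0^2/4}.
\]

The random function $\phi^{-1}(\sqrt{\beta/\beta_*}\,\bar g)$ is continuous and has finitely many realizations. As $\phi$ is continuous and not a polynomial, networks with one hidden layer approximate each of them uniformly \citep{leshno}. Further layers can approximate the identity through $t\mapsto\phi(\epsilon t)/(\epsilon\phi'(0))$ with $\epsilon$ small. So for $r$ and $A$ large, each realization is approximated as closely as we wish by some $h(\cdot,w)$ with all weights in $[-A,A]$.

The block with these weights and $a=0$ has kernel $\phi(h(x,w))\phi(h(x',w))/\beta$, which approximates $\bar g(x)\bar g(x')/\beta_*$. Let $\nu$ be the uniform mixture, over the sign vectors, of sufficiently narrow Gaussians centered at these blocks. Then $\KL(\nu\|\gamma)<\infty$ and
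\[
\|K_\nu-K_*\|_\infty\le\frac5{\beta_*}\exp\Big(-\frac{c_0^2\beta_*}{4\beta}\Big).
\]
Since $(1+N\kappa)G=O(\beta^{-2})$, the first term in Theorem~\ref{thm:global} is at most $\varepsilon/3$ for all small $\beta$. The remaining terms are at most $2\varepsilon/3$ once $T$ is small and $\tau$ is large.
\end{proof}

\section{Proof of Polynomial Complexity}\label{app:poly}

\subsection{A Single Neuron with a Quadratic Amplitude}

Write $\zeta=(b,u)$, where $b$ is the coordinate of the output weight. In this subsection, $C$ and $c$ are positive absolute constants.

\begin{lemma}\label{lem:cone}
Let $H(b,u)=H_1(u)+\chi(b)^2H_2(u)$ be $C^1$, and put $\Gamma=1+2H_2$. Suppose $|H_1|\le1$ and $|\Gamma|\le A^4$. Let $\rho$ be a probability measure with a smooth positive density, and put $\mathcal J=\E_\rho\|\nabla\log(\rho/\gamma)+\nabla H\|$. Then:
\begin{enumerate}
\item[(a)] $\E_\rho[\chi(b)^2\,\Gamma_+(u)]\le20\log A+C/A+CA^7\mathcal J$, where $\Gamma_+=\max\{\Gamma,0\}$.
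\item[(b)] If $\rho(|b|\ge A/2)\le1/4$, then $\gamma\{u:H_2(u)\le-1\}\le C\big(Ae^{-A^2/8}+A^3\mathcal J\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\mathcal J<\infty$. Define
\[
W_u(b)=\exp\Big(-\tfrac12\Gamma(u)\chi(b)^2-\tfrac12\big(b^2-\chi(b)^2\big)\Big),\qquad\gamma_1(du)=e^{-H_1(u)}\gamma(du).
\]
The measures $\gamma_1$ and $\gamma$ agree up to a factor $e$. Write $\rho(db,du)=p(b,u)W_u(b)\,db\,\gamma_1(du)$. Then $\nabla\log p=\nabla\log(\rho/\gamma)+\nabla H$, so
\[
\iint\|\nabla p\|\,W_u\,db\,d\gamma_1=\mathcal J .
\]
In particular, $\iota(u):=\int|\partial_bp|\,W_u\,db$ satisfies $\int\iota\,d\gamma_1\le\mathcal J$.

\textbf{First step: small amplitudes.} For $|b|\le A^{-2}$ we have $e^{-1/2}\le W_u(b)\le e^{1/2}$. Let $p_0(u)$ be the average of $p(\cdot,u)$ over this interval, and let $\bar p=\int p_0\,d\gamma$. The Gaussian $L^1$ Poincar\'e inequality \citep{pisier} states that $\int|p_0-\bar p|\,d\gamma\le\sqrt{\pi/2}\int\|\nabla p_0\|\,d\gamma$. Since $\rho$ has mass one, we obtain
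\begin{equation}\label{eq:slab}
\bar p\le CA^2,\qquad\int|p_0-\bar p|\,d\gamma\le CA^2\mathcal J .
\end{equation}

\textbf{Second step: $\Gamma(u)\ge0$.} Here $W_u$ is even and nonincreasing in $|b|$, with $W_u(0)=1$. Beyond $2A$ it is proportional to $e^{-b^2/2}$. Hence
\begin{equation}\label{eq:tail}
\int_b^\infty W_u\le3A\,W_u(b)\qquad\text{for all }b\ge0 .
\end{equation}
By Fubini's theorem, $\int|p(b,u)-p(0,u)|W_u\,db\le3A\,\iota(u)$. Also $|p(0,u)-p_0(u)|\le e^{1/2}\iota(u)$. Thus
\begin{equation}\label{eq:hardy}
\int|p(b,u)-p_0(u)|\,W_u(b)\,db\le CA\,\iota(u).
\end{equation}
The set of $b$ with $\Gamma(u)\chi(b)^2>20\log A$ is empty or of the form $\{|b|>b_1\}$, with $W_u(b_1)\le A^{-10}$. By \eqref{eq:slab}, \eqref{eq:tail} and \eqref{eq:hardy},
\[
\rho\big(\Gamma\chi^2>20\log A\big)\le C\big(A^{-7}+A\mathcal J\big).
\]
Since $\Gamma\chi^2\le4A^6$, this proves (a). The same estimates give
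\begin{equation}\label{eq:stable}
\rho(\Gamma\ge0)\le CA(\bar p+\mathcal J).
\end{equation}

\textbf{Third step: $\Gamma(u)<0$.} On $[-A,A]$, the weight $W_u(b)=e^{|\Gamma|b^2/2}$ is at least one and increases with $|b|$. For $0\le b\le A/2$, this implies
\[
p(b,u)W_u(b)\le p(b+A/2,u)\,W_u(b+A/2)+\iota(u).
\]
The symmetric inequality holds for negative $b$. Integrating and using the hypothesis of (b),
\[
\rho(\Gamma<0)\le2\rho(|b|\ge A/2)+A\mathcal J\le\tfrac12+A\mathcal J .
\]
We may assume that $A\mathcal J$ is below a small absolute constant, since (b) is trivial otherwise. Then \eqref{eq:stable} gives $\bar p\ge c/A$.

Now let $\mathcal S=\{H_2\le-1\}=\{\Gamma\le-1\}$. For $u\in\mathcal S$ and $A/2\le|b|\le A$,
\[
p_0(u)\le p(b,u)+\iota(u)\le e^{-A^2/8}\,p(b,u)W_u(b)+\iota(u).
\]
Averaging over these $b$ and integrating over $\mathcal S$ yields $\int_{\mathcal S}p_0\,d\gamma\le C(e^{-A^2/8}+\mathcal J)$. By \eqref{eq:slab},
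\[
\gamma(\mathcal S)\,\bar p\le C\big(e^{-A^2/8}+A^2\mathcal J\big).
\]
Dividing by $\bar p\ge c/A$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

Put $q_0=\lceil4d(1+1/s)\rceil+1$ and $C_1=2q_0+20$. Below, ``for large $A$'' refers to inequalities that follow from the assumed lower bound on $A$ when $C_0$ is large. All arguments of $P$ are bounded by powers of $A$ that depend only on $d$ and $s$. So for $C_0$ large, Lemmas~\ref{lem:lin} and~\ref{lem:equilibrium} apply, and the errors $P/\sqrt n$ and $P\sqrt\eta$ are at most $1/\tau$.

Write $u=(u',u'')\in\R^d\times\R$, $\Omega=A^{4/s}$, and $h_u(x)=\Omega\,\chi(u')\cdot x+\sigma_c\chi(u'')$. The kernel of one neuron is $k_{(b,u)}=k^1_u+\chi(b)^2k^2_u$, where
\[
k_u^1(x,x')=A^{-4}\sin h_u(x)\sin h_u(x'),\qquad k_u^2(x,x')=(1+A^{-4}x\cdot x')\cos h_u(x)\cos h_u(x').
\]
Hence $\kappa\le9A^2$ and $G\le20(N+1)^2A^2$. Moreover,
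\[
\|K_z\|_\infty\le1+2m_z,\qquad m_z:=\frac1n\sum_{i=1}^n\chi(b_i)^2 .
\]

\textbf{First step: representing $K_*$.} The measure $\Lambda$ has mass at most one. Restrict it to $\|\omega\|\le\Omega$, which removes mass at most $C_*A^{-4}$. Then convolve it with the uniform law on the ball of radius $A^{-4}$, and call the result $\Lambda'$. Let $D(u)$, a function of $u'$ only, be $2/\beta_*$ times the density with respect to $\gamma$ of the image of $\Lambda'$ under $\omega\mapsto\omega/\Omega$.

This image is supported on $\|u'\|\le2$, where $\chi$ is the identity. Its Lebesgue density is $O_d((\Omega A^4)^d)$. Thus, for large $A$,
\[
\int D\,d\gamma\le2/\beta_*,\qquad0\le D\le A^{q_0}.
\]
Use $2\cos h\cos h'=\cos(h-h')+\cos(h+h')$. Averaged over $u''$, the second term has absolute value at most $e^{-2\sigma_c^2}+4e^{-A^2/2}$, where the last summand accounts for clipping. The convolution changes the first term by at most $2A^{-4}$. Therefore
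\begin{equation}\label{eq:represent}
\Big\|\int k_u^2\,D(u)\,\gamma(du)-K_*\Big\|_\infty\le\frac{C_*+6}{\beta_*}\,A^{-4}.
\end{equation}

\textbf{Second step: applying Lemma~\ref{lem:cone}.} We use $z$, $j$ and $\rho_j$ from Appendix~\ref{app:global}. The potential $U^j/T$ has the required form, with $H^j_l(u)=R'(K^{-j})[k^l_u]/T$ for $l=1,2$. By \eqref{eq:Rbounds}, for large $A$,
\[
|H^j_1|\le GA^{-3}\le1,\qquad|\Gamma^j|\le1+4GA\le A^4 .
\]
Since $\E m_{z^0}\le1$, \eqref{eq:Rbounds} also gives $M\le5(N+1)A\le A^2/4$. By Lemma~\ref{lem:equilibrium} and Cauchy--Schwarz, the quantity $\mathcal J_j$ associated with $\rho_j$ satisfies
\[
\E\,\mathcal J_j\le\sqrt{4M/\tau}\le A^{-q_0-9}.
\]

\textbf{Third step: no useful frequencies are missing.} By Markov's inequality and $\E b_j^2\le6M$, the event
\[
\rho_j(|b|\ge A/2)\le1/4\quad\text{and}\quad\mathcal J_j\le A^{-q_0-8}
\]
fails with probability at most $96M/A^2+1/A\le\delta/4$. On this event, Lemma~\ref{lem:cone}(b) gives, for large $A$,
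\[
\int H_2^jD\,d\gamma\ge-\frac2{\beta_*}-A^{4+q_0}\,\gamma(H_2^j\le-1)\ge-\frac2{\beta_*}-1 .
\]
By \eqref{eq:represent}, the left side differs from $R'(K^{-j})[K_*]/T$ by at most $G(C_*+6)A^{-3}/\beta_*\le1$. By \eqref{eq:Rlip}, replacing $K^{-j}$ with $K_z$ changes this by at most one more. So with probability at least $1-\delta/4$,
\begin{equation}\label{eq:lower}
R'(K_z)[K_*]/T\ge-5/\beta_* .
\end{equation}

\textbf{Fourth step: the current kernel is not too large.} By \eqref{eq:loo} and $H_2^i=(\Gamma^i-1)/2$,
\[
\frac{R'(K_z)[K_z]}T+\frac{m_z}2\le2+\frac1{2n}\sum_{i=1}^n\chi(b_i)^2\,\Gamma^i_+(u_i).
\]
The last term is nonnegative. By Lemma~\ref{lem:cone}(a), its expectation is at most $\frac{21}2\log A$ for large $A$. With probability at least $1-\delta/2$, it is therefore at most $21\delta^{-1}\log A$. Combining this with \eqref{eq:lower}, with probability at least $1-3\delta/4$,
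\[
\frac{R'(K_z)[K_z-K_*]}T+\frac{m_z}2\le\Xi:=2+\frac{21\log A}\delta+\frac5{\beta_*}.
\]

\textbf{Fifth step: conclusion.} By Theorem~\ref{thm:star}, the first term on the left is nonnegative. Hence $m_z\le2\Xi$ and $\|K_z\|_\infty\le1+4\Xi$. Applying Theorem~\ref{thm:star} again, with $T=1/A$, gives for large $A$
\[
\mathcal E(K_z)\le\frac{\big(1+N(1+4\Xi)\big)\,\Xi}{2A}\le\frac\varepsilon2 .
\]
By Lemma~\ref{lem:equilibrium} and Markov's inequality, $|R(K_z)-R(K_{\hat z})|\le\varepsilon/4$ except with probability $4/(\varepsilon\tau)\le\delta/4$. By Lemma~\ref{lem:lin}, $|\mathcal R(\hat z)-R(K_{\hat z})|\le1/\tau\le\varepsilon/4$. Both conclusions of the theorem therefore hold with probability at least $1-\delta$. \qed

\end{document}
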